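# A Tight Beyond-Worst-Case Analysis of k-Means on Well-Separable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-means solution is $\Delta$-separated if the distance from each center to every other center is at least $\Delta$ times the root-mean-square radius of its cluster. Chen et al. recently showed that greedy k-means++ is $O((\ln\ln k)^2)$-approximate when the optimal clusters are $k^\theta$-separated, have exponential tails, and have comparable sizes and distances. They asked for better algorithms.

This paper determines what polynomial time can achieve from separation alone. We give a randomized $(1+O(1/\Delta^2))$-approximation with no assumption on tails, cluster sizes, dimension or $k$, and we prove that a ratio of $1+\Omega(1/\Delta^2)$ is NP-hard. Hence an approximation scheme exists as soon as the separation tends to infinity with $k$, however slowly. In contrast, greedy k-means++ followed by Lloyd's algorithm loses a factor $\Omega(\ln k)$ at every separation.

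## 1 Introduction

The k-means problem asks for $k$ centers minimizing the sum of squared distances from the input points to their nearest centers. It is APX-hard [Awasthi et al., 2015]. A long line of work has therefore aimed at constant factors [Jain and Vazirani, 2001, Kanungo et al., 2004, Charikar et al., 2026, Anand et al., 2026].

Practitioners usually run Lloyd's algorithm from seeds chosen by k-means++ [Arthur and Vassilvitskii, 2007] or by its greedy variant, which keeps the best of $\ell$ sampled candidates in each iteration. The greedy variant does better in experiments, although its worst-case ratio is larger [Bhattacharya et al., 2020, Grunau et al., 2023].

To explain this, Chen et al. [2025] introduced *EWW* instances. The optimal clusters have exponential tails, are *well separable* (the centers are $\Omega(k^\theta)$ radii apart), and are *well spread* (sizes and distances agree up to constants). On these instances greedy k-means++ with $\ell=\ln k$ is $O((\ln\ln k)^2)$-approximate, while k-means++ has ratio $\Omega(\ln k)$ for $\theta\le1/2$. They close by asking for algorithms that improve on the greedy one.

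Of the three assumptions, separation is the one that says the data has clusters. It is also what the index of Davies and Bouldin [1979] measures. We ask how well k-means can be approximated when separation is all we know.

### 1.1 Our Results and Contributions

We show that **the best ratio achievable in polynomial time on $\Delta$-separated instances is $1+\Theta(1/\Delta^2)$**, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Theoretical challenge.** Take $k$ clusters of equal size and radius, two of which are $\Delta$ radii apart. Merging those two raises the cost by a factor of only $1+\Delta^2/(2k)$. The stability conditions behind known near-optimal algorithms [Ostrovsky et al., 2012, Awasthi et al., 2010, Cohen-Addad and Schwiegelshohn, 2017] hold here with constant parameters only if $\Delta=\Omega(\sqrt k)$. Ben-David [2015] criticized this dependence on $k$.

Conditions imposed on every point, such as center proximity [Awasthi et al., 2012], fail as well. A $\Theta(1/\Delta^2)$ fraction of a cluster can lie on the boundary of its cell. These points can carry almost the whole cost, and they can outnumber other clusters.

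**Main theoretical result.** We prove matching upper and lower bounds.

1. A randomized polynomial-time algorithm finds $k$ centers costing at most $1+O(1/\Delta^2)$ times any $\Delta$-separated solution (Theorem 1). On EWW instances the ratio is $1+O(k^{-2\theta})$, and only their separation is used.
2. For every $\Delta\ge1$, a ratio of $1+\Omega(1/\Delta^2)$ is NP-hard on instances whose optimum is $\Delta$-separated and well spread (Theorem 2).

To our knowledge, no earlier polynomial-time algorithm had a ratio tending to one under this assumption alone, uniformly in $k$ and the dimension.

**Analysis overview.** We build a laminar family of concentrated balls that contains the core of every cluster. A linear program selects balls and routes the remaining points to them. Its key constraint limits the traffic into a ball to an $O(1/\Delta^2)$ fraction of the cost of moving the ball's own points by its radius. If rounding discards a ball, the discarded points then pay for rerouting this traffic at a small relative cost. To obtain exactly $k$ centers, we blend two independent roundings.

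**When the greedy algorithm is used instead.** Separation alone does not help greedy k-means++. For every $\Delta$, its ratio can be $\Omega(\ell\ln k)$ even after Lloyd's algorithm converges (Theorem 3).

### 1.2 Other Related Work

Perturbation-resilient instances can be solved exactly [Awasthi et al., 2012, Angelidakis et al., 2017]. The closest robust result is due to Balcan and Liang [2016]. They solve k-median near-optimally in the presence of exceptional points, provided every cluster is large compared with the total number of exceptions. Balcan and White [2017] recover individually stable clusters, with a constant factor on the overall cost. Deshpande et al. [2019] allow outliers under center proximity, in time exponential in $k$. Spectral separation [Kumar and Kannan, 2010, Awasthi and Sheffet, 2012] is incomparable with our condition: it uses directional variance, but requires a factor polynomial in $k$.

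We borrow several tools. Concentration balls are adapted from Chen et al. [2025], where they appear only in the analysis. Our penalties use radii in the style of Mettu and Plaxton [2003]. The bound on deleting a center follows Arya et al. [2004] and Chrobak et al. [2006]. Combining a solution with too few centers and one with too many goes back to Jain and Vazirani [2001], who lose a constant factor in doing so. We avoid that loss with the merging rule of Ward [1963].

### 1.3 Organization

Section 2 gives definitions and the algorithm, and Section 3 analyzes it. Sections 4 and 5 prove the lower bounds. Three supporting proofs are in Appendix A.

## 2 Preliminaries

**k-Means Clustering.** The input is a multiset $X\subseteq\mathbb R^m$ of $n$ rational points. Let $\varphi(x,S)=\min_{c\in S}\|x-c\|^2$ and $\varphi(P,S)=\sum_{x\in P}\varphi(x,S)$, with the obvious extension to weighted sets. We write $\mu(P)$ for the centroid of $P$, and $\mathsf{OPT}_j$ for the optimal cost with $j$ centers. Balls are closed. We assume that $k\ge2$ and that $X$ has more than $k$ distinct points. Its smallest and largest positive distances are $d_{\min}$ and $d_{\max}$.

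**Definition 1.** Let $S^*=\{o_1,\dots,o_k\}$, and partition $X$ into nonempty clusters $C_1,\dots,C_k$ by assigning each point to a nearest center. Put
$$\sigma_i^2=\varphi(C_i,o_i)/|C_i|,\qquad D_i=\min_{j\ne i}\|o_i-o_j\|.$$
The solution $S^*$ is *$\Delta$-separated* if $D_i\ge\Delta\sigma_i$ for all $i$.

We use two facts about centroids. The first is standard, and the second is proved in Appendix A.

**Observation 1.** *$\varphi(P,c)=\varphi(P,\mu(P))+|P|\cdot\|c-\mu(P)\|^2$.*

**Observation 2.** *Let $P_1,\dots,P_N$ be weighted point sets with $N\ge2$, and let $c,c_1,\dots,c_N$ be any points. For $1\le j\le N$, one can compute a set $S$ of at most $j$ centers with*
$$\sum_i\varphi(P_i,S)\le\frac{N-j}{N-1}\sum_i\varphi(P_i,c)+\frac{j-1}{N-1}\sum_i\varphi(P_i,c_i).$$

The steps of Algorithm 1 are defined in Section 3.

**Algorithm 1** (input $X,k,\Delta$; set $\eta=600/\Delta$)

1. Build the forest of concentration balls (Section 3.1).
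2. For each power of two $\lambda\in[d_{\min}^2/k,\,128nd_{\max}^2]$ and each $M\in\{0,\dots,k\}$, solve the linear program of Section 3.3. If it is feasible, repeat the following $\lceil2n/\eta^4\rceil$ times.
   - Round it twice independently, obtaining sets of balls $A_1$ and $A_2$.
   - If $|A_1|\le k$, record the centroids of $A_1$.
   - If $|A_1|\le k<|A_2|$, also record the blend of $A_1$ and $A_2$ (Section 3.4).
   - Repair the solutions just recorded (Section 3.2).
3. Return the cheapest repaired solution.

## 3 Approximation Guarantee of Algorithm 1

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm, running in time polynomial in $\Delta$ and the input size, with the following property. For any $\Delta\ge1$ and any $\Delta$-separated solution $S^*$, with probability at least $1/2$ it returns at most $k$ centers $S$ such that*
$$\varphi(X,S)\le(1+C/\Delta^2)\,\varphi(X,S^*).$$

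The solution $S^*$ need not be optimal, and repetition amplifies the success probability.

For bounded $\Delta$, any constant-factor approximation [Kanungo et al., 2004] proves the theorem. We therefore assume that $\Delta$ is an integer and that $\eta=600/\Delta$ is smaller than a suitable absolute constant. Fix $S^*$ and let $\Phi=\varphi(X,S^*)$. All constants hidden by $O(\cdot)$ are absolute.

**Proof Outline.** Lemma 1 represents each cluster by a ball. Lemma 2 shows that it suffices to bound a capped version of the cost. Lemmas 3 and 4 show that rounding the linear program loses $O(\eta^2\Phi)$, but it gives $k$ centers only in expectation. Lemma 5 converts two roundings into a solution with at most $k$ centers.

### 3.1 Concentration Balls

**Definition 2 (Concentration Balls).** Process the powers of eight $r\in[d_{\min}/320,d_{\max}]$ in increasing order. For $x\in X$, let $B(x)$ be the union of $X\cap\mathrm{Ball}(x,2r)$ with all sets accepted at smaller scales that meet it. Call $B(x)$ *eligible* if
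$$\varphi(B(x),x)\le\eta^2r^2|B(x)|.$$
Scan the eligible sets from largest to smallest, and accept each one that is disjoint from those already accepted at scale $r$.

Each acceptance creates a *node* $v$, with set $B_v$, scale $r_v$, size $n_v$, centroid $c_v$, and $\sigma_v^2=\varphi(B_v,c_v)/n_v$. Write $u\prec v$ if $B_u\subseteq B_v$ and $r_u<r_v$. Let $d_{xv}=\|x-c_v\|$.

**Lemma 1.** *The nodes have the following properties.*

- *(1a) $X\cap\mathrm{Ball}(c_v,r_v)\subseteq B_v\subseteq\mathrm{Ball}(c_v,4r_v)$, and $\sigma_v\le\eta r_v$.*
- *(1b) If $u\ne v$ and $B_u$ meets $B_v$, then $u\prec v$ or $v\prec u$.*
- *(1c) If $B_v\subseteq P\subseteq X$, then $\|\mu(P)-c_v\|\le\varphi(P,c_v)/(|P|r_v)$.*
- *(1d) Each cluster $C_i$ has a node $v=v_i$ with $B_v\subseteq C_i$, $n_v\ge|C_i|/2$, $r_v>D_i/160$, and*
$$\varphi(C_i,c_v)\le\min\{\eta^2n_vr_v^2,\ (1+3\eta^2)\varphi(C_i,o_i)\}.$$

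The proof is in Appendix A. We often use the following consequence of (1a): if $x\in X\setminus B_v$, then $d_{xv}>r_v$ and $B_v\subseteq\mathrm{Ball}(x,5d_{xv})$.

### 3.2 Capping the Cost

Given $\lambda>0$, let $\rho(x)$ be the least $\rho$ with $\rho^2|X\cap\mathrm{Ball}(x,\rho)|\ge\lambda$. Define the *penalty* and the *capped cost* by
$$p(x)=9\rho(x)^2,\qquad\psi(S)=\sum_{x\in X}\min\{\varphi(x,S),p(x)\}.$$
If $x\notin B_v$, then $\rho(x)^2\le\max\{25d_{xv}^2,\lambda/n_v\}$. Hence
$$p(x)\le225\,\beta_v\,d_{xv}^2,\qquad\text{where }\beta_v=1+\frac{\lambda}{n_vr_v^2}.\tag{1}$$
Call $v$ *light* if $n_vr_v^2<10^{-7}\lambda$. Light nodes have $\beta_v\le2\lambda/(n_vr_v^2)$, and all other nodes have $\beta_v\le\beta:=1+10^7$.

To *repair* a set $S$, we run two loops. While some point has $\varphi(x,S)>p(x)$, add to $S$ such a point with the smallest $\rho(x)$. Then, while $|S|>k$, delete the center whose deletion raises $\varphi(X,S)$ the least.

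**Lemma 2.** *Algorithm 1 tries a pair $(\lambda,M)$ with the following properties.*

- *(2a) Exactly $M$ of the nodes $v_1,\dots,v_k$ are light, and $\lambda M\le192\Phi$.*
- *(2b) If $|S|\le k$ and $\psi(S)\le8\Phi$, then repairing $S$ gives at most $k$ centers of cost at most $\psi(S)$.*

The proof is in Appendix A. We fix this pair from now on.

### 3.3 The Linear Program and Its Rounding

There is a variable $y_v\ge0$ for each node, and a variable $z_{xv}\ge0$ for each pair with $x\notin B_v$.
$$\begin{aligned}\text{minimize}\quad&\sum_vy_vn_v\sigma_v^2+\sum_{x,v}z_{xv}d_{xv}^2\\
\text{subject to}\quad&\sum_{v:\,x\in B_v}y_v+\sum_vz_{xv}=1&&\text{for all }x,\\
&T_v:=\sum_xz_{xv}d_{xv}^2\le\eta^2n_vr_v^2\,y_v&&\text{for all }v,\\
&\sum_vy_v=k,\qquad\sum_{v\text{ light}}y_v\le M.\end{aligned}$$

By (1d) and (2a), setting $y_{v_i}=1$, and $z_{xv_i}=1$ for $x\in C_i\setminus B_{v_i}$, gives a feasible solution. So the optimal value is at most $(1+3\eta^2)\Phi$.

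Take an optimal solution and discard the nodes with $y_v=0$; they also have $z_{xv}=0$ for all $x$. Put
$$\omega_x=\sum_vz_{xv},\qquad q_v=1-\sum_{w\succ v}y_w.$$
The nodes containing a given point form a chain. Therefore, for $a\in B_v$,
$$\omega_a+\sum_{u\preceq v:\ a\in B_u}y_u=q_v.\tag{2}$$

**Rounding.** Mark each node $v$ independently with probability $y_v/q_v$, and let $A$ be the antichain of maximal marked nodes. Let $U(A)=X\setminus\bigcup_{v\in A}B_v$ be the set of *uncovered* points. The products along each chain telescope, giving
$$\Pr[v\in A]=y_v,\qquad\Pr[x\in U(A)]=\omega_x,\qquad\mathbb E|A|=k.$$
Every antichain considered below leaves uncovered only points with $\omega_x>0$. For these points put $\pi_{xv}=z_{xv}/\omega_x$.

**Routing.** A covered point $a$ goes to the centroid $c_A(a)$ of the node of $A$ containing it. An uncovered point $x$ is divided into *tokens* $(x,v,a)$ of mass $\pi_{xv}/n_v$, one for each node $v$ with $x\notin B_v$ and each *guide* $a\in B_v$. If the guide is covered, the token goes to $c_A(a)$ and pays $\|x-c_A(a)\|^2$ per unit of mass. Otherwise it is *stranded* and pays $p(x)$ per unit of mass.

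Let $R(A)$ be the total cost of this routing. It is an upper bound on $\psi(\{c_v:v\in A\})$. To estimate it, define
$$T_v(A)=\sum_{x\in U(A)}\pi_{xv}d_{xv}^2,\qquad L(A)=\sum_{v\in A}n_v\sigma_v^2+\sum_vT_v(A).$$
Then $\mathbb E\,T_v(A)=T_v$ and $\mathbb E\,L(A)\le(1+3\eta^2)\Phi$.

Two quantities measure how poorly $A$ substitutes for a node $v$:
$$f_v(A)=\frac{|B_v\cap U(A)|}{n_v},\qquad g_v(A)=\sum_{w\in A:\ w\succ v}\frac{\sigma_w^2+\|c_v-c_w\|^2}{r_v^2}.$$
The last sum has at most one term. Finally, let
$$Q(A,A')=\sum_vT_v(A)\big(\beta_vf_v(A')+g_v(A')\big).$$

**Lemma 3.** *For $x\notin B_v$, let $e(x,v,A)=\frac1{n_v}\sum_{a\in B_v\setminus U(A)}\|x-c_A(a)\|^2$. Then*
$$|e(x,v,A)-d_{xv}^2|\le d_{xv}^2\big(\eta^2+25f_v(A)+3g_v(A)\big).$$
*Consequently, $R(A)\le(1+\eta^2)L(A)+250\,Q(A,A)$.*

*Proof.* Write $d=d_{xv}>r_v$. Suppose first that $A$ contains some $w\succ v$, and let $h=\|c_v-c_w\|$. By (1c) and Observation 1, $h\le(\sigma_w^2+h^2)/r_v$. Here $e(x,v,A)=\|x-c_w\|^2$, and
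$$\big|\|x-c_w\|^2-d^2\big|\le2dh+h^2\le d^2\Big(\frac{2h}{r_v}+\frac{h^2}{r_v^2}\Big)\le3d^2g_v(A).\tag{3}$$

Otherwise, every node of $A$ that meets $B_v$ is contained in it. Applying Observation 1 to $B_v$ and to each of these nodes gives
$$n_v\,e(x,v,A)=n_v(d^2+\sigma_v^2)-\sum_{a\in B_v\cap U(A)}\|x-a\|^2-\sum_{a\in B_v\setminus U(A)}\|a-c_A(a)\|^2.$$
The first sum is at most $25d^2n_vf_v(A)$, and the second is at most $n_v\sigma_v^2$. Since $\sigma_v^2\le\eta^2d^2$, the first claim follows. For the second claim, add the payments of the stranded tokens, using (1). □

The blending step will also involve
$$Z(A,A')=Q(A,A')+\sum_{w\in A'}n_w\sigma_w^2f_w(A).$$

**Lemma 4.** *Let $A$ be the random antichain above.*

- *(4a) $\mathbb E\,Q(A,A)=O(\eta^2\Phi)$.*
- *(4b) There is a function $G\ge0$ such that, for all pairs of antichains,*
$$Z(A_1,A_2)+Z(A_2,A_1)\le G(A_1,A_2)+G(A_2,A_1),$$
*and such that $\mathbb E_A\,G(A,A')=O(\eta^2)(L(A')+\Phi)$ for every fixed $A'$.*

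*Proof.* Write $f_v=f_v^{\rm far}+f_v^{\rm near}$, where
$$f_v^{\rm far}(A)=\frac1{n_v}\sum_{a\in B_v\cap U(A)}\ \sum_{u:\ d_{au}>r_v/4}\pi_{au}.$$
We first establish four estimates.

*Far routes.* The nodes containing $a$ have distinct scales, which are powers of eight. For those with $r_v<4d_{au}$, the values $r_v^2$ therefore sum to at most $17d_{au}^2$. So every antichain $A'$ satisfies
$$\sum_vn_vr_v^2f_v^{\rm far}(A')\le17L(A').\tag{4}$$

*Near routes.* By Markov's inequality, at most $4\eta^2n_v$ points of $B_v$ are farther than $r_v/2$ from $c_v$. By (2), each is uncovered with probability at most $q_v$.

Now let $d_{av}\le r_v/2$, $a\notin B_u$ and $d_{au}\le r_v/4$. Then $r_u<r_v/4$. The set $B_u$ has a point within $\sigma_u\le r_u$ of $c_u$. This point is within $r_v$ of $c_v$, so $u\prec v$ by (1a) and (1b). The total expected mass routed to such nodes is at most
$$\sum_{u\prec v}\sum_az_{au}\le\sum_{u\prec v}\frac{T_u}{r_u^2}\le\eta^2\sum_{u\prec v}n_uy_u\le\eta^2n_vq_v,$$
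where the last step sums (2) over $a\in B_v$. Thus
$$\mathbb E\,f_v^{\rm near}(A)\le5\eta^2q_v.\tag{5}$$

*Ancestors.* For every node $w$, the constraint on $T_v$, Observation 1 and (2) give
$$\sum_{v\prec w}T_v\frac{\sigma_w^2+\|c_v-c_w\|^2}{r_v^2}\le\eta^2\sum_{v\prec w}y_v\sum_{a\in B_v}\big(\sigma_w^2+\|a-c_w\|^2\big)\le2\eta^2q_wn_w\sigma_w^2.\tag{6}$$

*Light nodes.* By (2a),
$$\sum_{v\text{ light}}\beta_vT_v\le2\eta^2\lambda M=O(\eta^2\Phi).\tag{7}$$

To prove (4a), we bound correlations. Let $x\notin B_v$ and $a\in B_v$. The event $x\in U(A)$ is independent of the marks on the nodes $u\preceq v$. The event $a\in U(A)$ requires that all such nodes containing $a$ be unmarked, which has probability $\omega_a/q_v$. Hence
$$\Pr[x,a\in U(A)]\le\omega_x\omega_a/q_v.$$
Likewise, $\Pr[x\in U(A),\,w\in A]\le\omega_xy_w/q_w$. Indeed, this event is impossible if $x\in B_w$, and otherwise the mark on $w$ is independent of the event $x\in U(A)$.

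Using $f_v\le1$ for the light nodes, we obtain
$$\begin{aligned}\mathbb E\,Q(A,A)\le{}&\sum_{v\text{ light}}\beta_vT_v+\beta\sum_v\frac{T_v}{q_v}\,\mathbb E\big[f_v^{\rm far}(A)+f_v^{\rm near}(A)\big]\\&+\sum_w\frac{y_w}{q_w}\sum_{v\prec w}T_v\frac{\sigma_w^2+\|c_v-c_w\|^2}{r_v^2}.\end{aligned}$$
We have $T_v/q_v\le\eta^2n_vr_v^2$, and both $\sum_vT_v$ and $\sum_wy_wn_w\sigma_w^2$ are at most $2\Phi$. By (4)–(7), every term is $O(\eta^2\Phi)$.

For (4b), set
$$\begin{aligned}G(A,A')={}&\sum_{v\text{ light}}\beta_vT_v(A)+\beta\sum_vT_v(A)f_v^{\rm far}(A')+\beta\sum_vT_v(A')f_v^{\rm near}(A)\\&+\sum_vT_v(A)g_v(A')+\sum_{w\in A'}n_w\sigma_w^2f_w(A).\end{aligned}$$
The arguments are exchanged in the third term. This does not affect the symmetrized sum, so the first claim holds.

Now average over $A$. The first term is bounded by (7). The next three are $O(\eta^2L(A'))$, by (4), (5) and (6) respectively. In the last term, the near part is at most $5\eta^2L(A')$ by (5). Its far part is at most $17\eta^2\,\mathbb E L(A)$, by (4) and $\sigma_w\le\eta r_w$. □

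### 3.4 Blending Two Roundings

For a sufficiently large absolute constant $C_0$, let
$$F(A)=(1+C_0\eta^2)L(A)+C_0\,Q(A,A).$$
By Lemmas 3 and 4, $R(A)\le F(A)$ and $\mathbb E F(A)\le(1+O(\eta^2))\Phi$.

**Lemma 5.** *Let $|A_1|\le k<|A_2|$, and define $\alpha$ by $(1-\alpha)|A_1|+\alpha|A_2|=k$. In polynomial time one can find a set $S$ of at most $k$ centers, the* blend, *with*
$$\psi(S)\le(1-\alpha)F(A_1)+\alpha F(A_2)+C_0\,\alpha(1-\alpha)\big(Z(A_1,A_2)+Z(A_2,A_1)\big).$$

*Proof.* Call the maximal nodes of $A_1\cup A_2$ *blocks*. Their sets are disjoint. For a block $w$, let $A_i^w=\{v\in A_i:v\preceq w\}$. At least one of $A_1^w,A_2^w$ equals $\{w\}$.

Consider the polytope of vectors $t$ with one coordinate $t_w\in[0,1]$ per block and
$$\sum_w\big((1-t_w)|A_1^w|+t_w|A_2^w|\big)=k.$$
Write $(\alpha,\dots,\alpha)$ as a convex combination of polynomially many vertices, using the constructive form of Carathéodory's theorem. Each vertex has at most one fractional coordinate.

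For a vertex $t$, let $H$ be the random antichain that uses $A_2^w$ in block $w$ with probability $t_w$, and $A_1^w$ otherwise. We construct at most $k$ centers for each vertex and return the set of least capped cost. If $t$ is integral, the centroids of $H$ have capped cost at most $R(H)$.

**A fractional block.** Suppose $t_w$ is fractional. Then $H$ has two values: $H_0$ contains $w$, and $H_1$ replaces $w$ by nodes $u_1,\dots,u_N$. Let $s=\Pr[H=H_1]$. The block's budget $j=1+s(N-1)$ is an integer strictly between $1$ and $N$. In particular, $1-s\ge1/N$.

Let $U_w=B_w\cap U(H_1)$, $K=B_w\setminus U_w$ and $f=|U_w|/n_w$. Let $Y$ be the mass routed to $c_w$ under $H_0$. All other mass has the same routing under $H_0$ and $H_1$, and we keep that routing. Under $H_1$, a part $Y_i$ of $Y$ goes to $c_{u_i}$. The remainder $Y'$ goes to a center outside the block or is stranded.

Route an $s$ fraction of every token of $Y'$ as under $H_1$. The other $1-s$ fraction *stays*, and will be served together with $Y_1,\dots,Y_N$ by $j$ new centers. We show that the total cost exceeds $\mathbb E R(H)=(1-s)R(H_0)+sR(H_1)$ by at most
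$$s(1-s)\cdot O\big(fn_w\sigma_w^2+\eta^2L(H_0)+Q(H_0,H_0)+Q(H_1,H_1)\big).\tag{8}$$

*Case 1: $f\le1/2$.* Divide each staying token among the sets $Y_i$ in proportion to $n_{u_i}$. Apply Observation 2 with $c=c_w$ and $c_i=c_{u_i}$; its coefficients are $1-s$ and $s$. Put
$$\kappa(x)=\sum_i\frac{n_{u_i}}{|K|}\|x-c_{u_i}\|^2.$$
A token of $Y'$ located at $x$, which pays $b$ per unit under $H_1$, now contributes per unit
$$sb+(1-s)\big((1-s)d_{xw}^2+s\kappa(x)\big)=sb+(1-s)d_{xw}^2+s(1-s)\big(\kappa(x)-d_{xw}^2\big).$$
So the excess is $s(1-s)$ times the total of $\kappa(x)-d_{xw}^2$ over the mass $Y'$.

Tokens of $Y'$ with $x\in B_w$ have $x\in U_w$. Expanding the square gives
$$\kappa(x)-d_{xw}^2\le2d_{xw}\|c_w-\mu(K)\|+\frac{n_w\sigma_w^2}{|K|}.$$
Since $c_w$ is the centroid of $K\cup U_w$, we also have $\|c_w-\mu(K)\|\le\frac1{|K|}\sum_{a\in U_w}d_{aw}$. By Cauchy–Schwarz, these tokens contribute at most $3|U_w|n_w\sigma_w^2/|K|\le6fn_w\sigma_w^2$.

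A token $(x,v,a)$ of $Y'$ with $x\notin B_w$ has $a\in U_w$, so it is stranded under $H_1$. By (1a), $\kappa(x)\le25d_{xw}^2$. The nodes $v$ and $w$ are comparable, since both contain $a$.

- If $w\preceq v$, then $d_{xw}^2\le25d_{xv}^2$ by (1a).
- If $v\prec w$, then $d_{xw}^2\le(1+3g_v(H_0))d_{xv}^2$ by (3).

The point $x$ is uncovered under both $H_0$ and $H_1$. These tokens therefore contribute at most $625\,Q(H_1,H_1)+75\,Q(H_0,H_0)$, which proves (8).

*Case 2: $f>1/2$.* Make the staying mass an $(N+1)$-st set, with center $c_w$. Observation 2 now has coefficients $1-s+s/N$ and $s-s/N$. So the excess is $s/N\le s(1-s)$ times
$$\sum_i\big(\varphi(Y_i,c_w)-\varphi(Y_i,c_{u_i})\big).$$
Points of $B_w$ contribute at most $n_w\sigma_w^2\le2fn_w\sigma_w^2$ to this sum.

For an uncovered $x\notin B_w$ and a node $v$, the tokens $(x,v,\cdot)$ contribute at most
$$\pi_{xv}\big(e(x,v,H_0)-e(x,v,H_1)\big).$$
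Indeed, guides outside $B_w$ cancel in this difference, and guides in $U_w$ add only to its first term. By Lemma 3, the total over $x$ and $v$ is at most $2\eta^2L(H_0)+25\,Q(H_0,H_0)+25\,Q(H_1,H_1)$. This again proves (8).

**Averaging over vertices.** The factor $s(1-s)$ is at most the probability of either value of $H$. By (8) and Lemma 3, the solution built from a vertex has capped cost at most
$$\mathbb E\big[(1+O(\eta^2))L(H)+O(Q(H,H))\big]+O\big(t_w(1-t_w)fn_w\sigma_w^2\big),$$
where the last term is absent if the vertex is integral.

Now choose the vertex at random according to the convex combination. Each block then follows $A_2$ with probability $\alpha$. The function $L$ is additive over blocks, apart from a constant for the points outside all blocks. Hence
$$\mathbb E L(H)=(1-\alpha)L(A_1)+\alpha L(A_2).$$

Each of $T_v(H),f_v(H),g_v(H)$ is a nonnegative linear combination of indicators of the events $x\in U(H)$ and $u\in H$. Each indicator copies its value from $A_1$ or $A_2$ according to the state of one block. (If its two values agree, any block will do.) Two blocks both follow $A_1$ with probability at most $1-\alpha$, and both follow $A_2$ with probability at most $\alpha$. Each mixed state has probability at most $\min\{\alpha,1-\alpha\}\le2\alpha(1-\alpha)$. Therefore
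$$\mathbb E\,Q(H,H)\le(1-\alpha)Q(A_1,A_1)+\alpha Q(A_2,A_2)+2\alpha(1-\alpha)\big(Q(A_1,A_2)+Q(A_2,A_1)\big).$$

Finally, $\mathbb E[t_w(1-t_w)]\le\alpha(1-\alpha)$ by concavity. For each block, $fn_w\sigma_w^2$ is one of the terms added to $Q$ in $Z(A_1,A_2)$ or $Z(A_2,A_1)$. So the average over vertices satisfies the stated bound, and hence so does the best vertex. □

*Proof of Theorem 1.* Let $\xi(A)=|A|-k$. Its mean is zero, so $\zeta:=\mathbb E\,\xi_+=\mathbb E\,\xi_-$. We show that, with probability at least $\eta^4/(2n)$, one repetition records a solution of capped cost $(1+O(\eta^2))\Phi$.

We use Markov's inequality in the following form. Suppose that $W\ge0$ and $\mathbb E\min\{W,2\Phi\}\le(1+C_1\eta^2)\Phi$, where $C_1\ge1$ and $2C_1\eta^2<1$. Then
$$\Pr\big[W\le(1+2C_1\eta^2)\Phi\big]\ge\eta^2/2.\tag{9}$$

If $\zeta<\eta^2$, then $\Pr[|A_1|>k]<\eta^2$. It suffices to apply (9) with $W=F(A_1)$ when $|A_1|\le k$, and $W=2\Phi$ otherwise.

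Suppose that $\zeta\ge\eta^2$, and write $\xi_i=\xi(A_i)$. We use the classical decomposition of a mean-zero law into two-point laws. Let $\nu$ have density
$$\frac{\xi_2-\xi_1}{\zeta}\,\mathbf 1[\xi_1\le0<\xi_2]$$
with respect to the law of the independent pair $(A_1,A_2)$. In Lemma 5 we have
$$\alpha(\xi_2-\xi_1)=-\xi_1,\qquad(1-\alpha)(\xi_2-\xi_1)=\xi_2.$$
By independence, $\nu$ is a probability measure, and $V=(1-\alpha)F(A_1)+\alpha F(A_2)$ satisfies
$$\mathbb E_\nu V=\mathbb E F(A)\le(1+O(\eta^2))\Phi.$$

On the event $V\le2\Phi$ we have $(1-\alpha)(L(A_1)+\Phi)\le3\Phi$. Integrating over $A_2$ first and using (4b),
$$\mathbb E_\nu\big[\alpha(1-\alpha)G(A_2,A_1)\mathbf 1[V\le2\Phi]\big]\le\frac{3\Phi}{\zeta}\,\mathbb E\left[(\xi_1)_-\frac{G(A_2,A_1)}{L(A_1)+\Phi}\right]=O(\eta^2\Phi).$$
The same argument, with $\alpha(L(A_2)+\Phi)\le3\Phi$ and $(\xi_2)_+$, handles $G(A_1,A_2)$.

Let $W$ be the capped cost of the blend. Lemma 5 and these estimates give $\mathbb E_\nu\min\{W,2\Phi\}\le(1+O(\eta^2))\Phi$, so (9) holds under $\nu$. The density of $\nu$ is at most $n/\eta^2$. The same event therefore has probability at least $\eta^4/(2n)$ under independent sampling.

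In both cases, some repetition succeeds with probability at least $1-1/e$. By (2b), repairing its solution gives at most $k$ centers of cost $(1+O(\eta^2))\Phi$. There are polynomially many nodes, guesses and repetitions, and each step takes polynomial time. □

## 4 Approximation Lower Bound for All Algorithms

This section shows that the rate in Theorem 1 is optimal.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\Delta\ge1$, it is NP-hard to approximate k-means within $1+c/\Delta^2$ on instances whose optimal solutions are all $\Delta$-separated. This holds even when cluster sizes and center distances agree up to a factor of two, and also when $\Delta=k^\theta$ for a fixed $\theta>0$.*

We use the hardness of Max-Cut on cubic graphs [Berman and Karpinski, 1999, Alimonti and Kann, 2000]. For some $c_0>0$, given a cubic graph on $k$ vertices and a number $t$, it is NP-hard to distinguish a maximum cut of size at least $t$ from one of size at most $t-c_0k$. As in Awasthi et al. [2015], we represent edges by their incidence vectors.

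Let $W=\lceil\max\{2\Delta^2,100,63/c_0\}\rceil$. In $\mathbb R^k$, place $W$ points at $3e_v$ for each vertex $v$, and one point at $2e_u+2e_v$ for each edge $uv$. An edge point is at distance $\sqrt5$ from its endpoints and $\sqrt{17}$ from the other vertices.

**Lemma 6.** *Every optimal solution has exactly one center within distance $1/2$ of each point $3e_v$.*

*Proof.* Suppose that $b\ge1$ vertices have no such center. For each other vertex, keep its nearest center. These centers are distinct, so $b$ centers are spare. Move the spare centers onto the $b$ vertices. This saves at least $bW/4\ge25b$.

Afterwards, each edge point costs at most $(\sqrt5+1/2)^2<8$. Suppose a spare center served $q\ge1$ edge points, forming a subgraph with degrees $\deg(v)\le3$. By Observation 1, they used to cost at least
$$8q-\frac4q\sum_v\deg(v)^2\ge8q-24.$$
So the move loses at most $24b$, contradicting optimality. □

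*Proof of Theorem 2.* By Lemma 6, an optimal solution assigns each edge to one of its endpoints, and so defines an orientation. Its clusters have between $W$ and $W+3$ points and satisfy $\sigma_i^2\le15/W$. Its center distances lie in $[3\sqrt2-1,3\sqrt2+1]$. Hence it is $\Delta$-separated and has the stated uniformity.

In any orientation, the cluster of a vertex of indegree $j$ costs
$$5j-\frac{j^2+4j}{W+j}=5j-\frac{7j-j(3-j)}{W}+\varepsilon_j,\qquad0\le\varepsilon_j\le\frac{63}{W^2}.$$
The term $j(3-j)$ is $0$ at sources and sinks, and $2$ elsewhere. Let $\tau$ be the minimum, over orientations, of the number of vertices that are neither sources nor sinks. The indegrees sum to $3k/2$, so
$$0\le\mathsf{OPT}_k-\Big(\frac{15k}2-\frac{21k}{2W}+\frac{2\tau}W\Big)\le\frac{63k}{W^2}.$$

The sources and the sinks are disjoint independent sets. Conversely, any two disjoint independent sets can be made into sources and sinks. Thus $\tau$ is the least number of vertices whose deletion leaves a bipartite graph.

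In a cubic graph, this equals the least number of uncut edges [Choi et al., 1989]. In one direction, delete an endpoint of each uncut edge. In the other, reinsert the deleted vertices one at a time on their better side, creating at most one uncut edge each.

The two cases of Max-Cut therefore differ by at least $c_0k$ in $\tau$, and by at least $2c_0k/W-63k/W^2\ge c_0k/W$ in $\mathsf{OPT}_k$. Since $\mathsf{OPT}_k\le15k/2$ and $W=O(\Delta^2)$, the theorem follows. The reduction remains polynomial for $\Delta=k^\theta$. □

**Corollary 1.** *Let $\Delta(k)\ge1$ be nondecreasing, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The instances with a $\Delta(k)$-separated optimum admit a randomized polynomial-time approximation scheme if and only if $\Delta(k)$ is unbounded.*

*Proof.* The bounded case is Theorem 2. In the unbounded case, given $\varepsilon$, choose $k_0$ with $\Delta(k_0)^2\ge C/\varepsilon$. For $k\ge k_0$, apply Theorem 1 with separation $\Delta(k_0)$. For $k<k_0$, use the approximation scheme for fixed $k$ of Kumar et al. [2004]. □

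## 5 Approximation Lower Bound of Greedy k-Means++

Greedy k-means++ draws $\ell$ candidates per iteration. It draws them uniformly in the first iteration and in proportion to $\varphi(x,S)$ afterwards, and keeps the one giving the lowest cost. The case $\ell=1$ is k-means++. We adapt the instance of Bhattacharya et al. [2020] so that it is arbitrarily well separated and Lloyd's algorithm cannot correct the error.

**Theorem 3.** *For every $\Delta\ge1$, all large $k$, and $1\le\ell\le k^{1/3}$, there is an instance with a $\Delta$-separated optimum on which greedy k-means++ followed by Lloyd's algorithm has expected ratio $\Omega(\ell\ln k)$.*

*Proof.* Let $\varepsilon=k^{-1/2}$, $W=\lceil4\sqrt k\rceil$ and $\gamma=W\varepsilon^2=\Theta(k^{-1/2})$. Place $N$ points at the origin, $W$ points at $x_0=\varepsilon e_0$, and one point at each $x_i=e_0+e_i$ for $1\le i<k$.

The optimum merges $x_0$ with the origin and costs at most $\gamma$. For large $N$ it is $\Delta$-separated, and the first seed is the origin with probability at least $1/2$.

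Suppose the origin has been chosen, $x_0$ has not, and $u$ of the other points remain unchosen. The current cost is $2u+\gamma$. Choosing one of those $u$ points saves $2$. Choosing $x_0$ saves $\gamma+u(2\varepsilon-\varepsilon^2)$, which exceeds $2$ when $u\ge2\sqrt k$. So, given that the first seed is the origin, $x_0$ is chosen with probability at least
$$1-\prod_{u=\lceil2\sqrt k\rceil}^{k-1}\Big(\frac{2u}{2u+\gamma}\Big)^{\ell}=\Omega(\ell\gamma\ln k),$$
where we used $\ell\gamma\ln k=o(1)$.

In that event exactly one $x_i$ is left without a seed, and it joins the cluster of $x_0$. Lloyd's update moves that center by at most $\sqrt2/(W+1)<\varepsilon$, and no assignment changes. The final cost is at least $1/2$, against an optimum of at most $\gamma$. □

## 6 Conclusions

Separation alone fixes the approximability of k-means at $1+\Theta(1/\Delta^2)$. Assumptions on tails and spread are not needed to reach this bound, although greedy k-means++ needs more than separation.

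Our algorithm solves a linear program and has large constants, so it does not replace greedy seeding in practice. The main open problem is to achieve the same ratio in time close to that of k-means++. It would also be useful to have a guarantee that degrades gracefully when a few clusters are not separated.

## A Missing Proofs in Sections 2 and 3

*Proof of Observation 2.* Start with the groups $P_1,\dots,P_N$, each served by its centroid. Suppose there are currently $h$ groups, with weights $W_i$ summing to $W$ and with centroids $\mu_i$. Merging groups $i$ and $l$ raises the cost by
$$m_{il}=\frac{W_iW_l}{W_i+W_l}\|\mu_i-\mu_l\|^2,$$
taken to be zero if either group is empty. Merging all the groups raises it by
$$E=\sum_{i<l}\frac{W_i+W_l}{W}\,m_{il}.$$
The coefficients sum to $h-1$, so the cheapest merge costs at most $E/(h-1)$. Performing it leaves at least a fraction $(h-2)/(h-1)$ of $E$.

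When $j$ groups remain, at least a fraction $(j-1)/(N-1)$ of the original $E$ is left. This is the claimed bound when $c$ is the centroid of the union and each $c_i$ is the centroid of $P_i$. Other choices only increase the right-hand side. ■

*Proof of Lemma 1.* By induction on the scale, $B(x)\subseteq\mathrm{Ball}(x,3r)$, because the absorbed sets have diameter at most $6r/8$. If $B(x)$ is accepted as node $v$, eligibility gives $\sigma_v^2+\|c_v-x\|^2\le\eta^2r^2$. This proves (1a).

For (1b), note that nodes of equal scale are disjoint. Suppose a node $u$ of smaller scale meets $B(x)$. If it meets $\mathrm{Ball}(x,2r)$, it is absorbed. Otherwise it meets an absorbed node $u'$, and the two sets are nested by induction. The set $B_u$ cannot contain $B_{u'}$, which meets the ball. So $B_u\subseteq B_{u'}\subseteq B(x)$.

For (1c), we have $|P|(\mu(P)-c_v)=\sum_{a\in P\setminus B_v}(a-c_v)$. Each summand has norm $d_{av}\le d_{av}^2/r_v$.

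For (1d), let $x_i$ be the point of $C_i$ nearest to $o_i$, so that $\|x_i-o_i\|\le\sigma_i$. If $o_j$ is the other center nearest to $o_i$, then $\sigma_i,\sigma_j\le D_i/\Delta$. Hence $\|x_i-x_j\|\in[D_i/2,2D_i]$, and so $d_{\min}/2\le D_i\le2d_{\max}$. The construction therefore uses a scale $r\in(D_i/160,D_i/20]$. At this scale $\sigma_i\le\frac4{15}\eta r$.

The set $B(x_i)$ contains all points of $C_i$ within $r$ of $o_i$. By Markov's inequality, these are at least half of $C_i$. Both $B(x_i)$ and any set of scale $r$ meeting it lie within distance $9r+\sigma_i<D_i/2$ of $o_i$, and hence inside $C_i$. Moreover,
$$\varphi(B(x_i),x_i)\le4|C_i|\sigma_i^2\le8\sigma_i^2|B(x_i)|\le\eta^2r^2|B(x_i)|,$$
so $B(x_i)$ is eligible. Either it is accepted, or it meets an accepted set of scale $r$ that is at least as large. In both cases there is a node $v$ of scale $r$ with $B_v\subseteq C_i$ and $n_v\ge|C_i|/2$.

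By Observation 1, $\|c_v-o_i\|^2\le|C_i|\sigma_i^2/n_v\le2\sigma_i^2$. Therefore
$$\varphi(C_i,c_v)\le6|C_i|\sigma_i^2\le12n_v\sigma_i^2\le\eta^2n_vr^2.$$
Now (1c) gives $\|\mu(C_i)-c_v\|\le6\sigma_i^2/r\le1.6\,\eta\sigma_i$. Observation 1 then yields $\varphi(C_i,c_v)\le(1+3\eta^2)\varphi(C_i,o_i)$. ■

*Proof of Lemma 2.* Let
$$\lambda^*=\min_{0\le J<k}\frac{\mathsf{OPT}_{k-J}+\Phi}{J+1},$$
and let $\lambda$ be the power of two in $[8\lambda^*,16\lambda^*)$. We have $\Phi/k\le\lambda^*\le2\Phi$. Also $d_{\min}^2/2\le\Phi\le4nd_{\max}^2$, because some cluster contains two distinct points and $\sigma_i\le D_i\le2d_{\max}$. So the algorithm tries this $\lambda$. Let $M$ be the number of light nodes among $v_1,\dots,v_k$.

For (2a), if $v_i$ is light, then (1d) gives
$$|C_i|D_i^2\le2\cdot160^2\cdot10^{-7}\lambda\le\lambda^*/8.$$
Join each center of $S^*$ to a nearest other center. Each component of this graph has at most one cycle, so the graph is 3-colorable. We can therefore delete $J\ge M/3$ centers whose nodes are light while keeping their nearest neighbors.

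Each affected cluster then costs at most $2|C_i|(\sigma_i^2+D_i^2)\le\lambda^*/2$. Hence
$$(J+1)\lambda^*\le\mathsf{OPT}_{k-J}+\Phi\le2\Phi+J\lambda^*/2.$$
This gives $J\lambda^*\le4\Phi$, and so $\lambda M\le192\Phi$.

For (2b), suppose the first loop adds $x$, and write $\rho=\rho(x)$. Every $a\in X\cap\mathrm{Ball}(x,\rho)$ has $\varphi(a,S)>4\rho^2$. If $\varphi(a,S)>p(a)$, then $p(a)\ge9\rho^2$ by the choice of $x$. So the capped cost of each such $a$ falls from at least $4\rho^2$ to at most $\rho^2$, and $\psi$ falls by more than $\lambda$.

The first loop ends after at most $n$ additions, with $\varphi(X,S)=\psi(S)$. If $\psi_0\le8\Phi$ denotes the initial capped cost, then at this point
$$\varphi(X,S)+\lambda(|S|-k)_+\le\psi_0.$$
It remains to show that each deletion costs at most $\lambda$, and so preserves this inequality.

Let $J$ attain $\lambda^*$, and let $S'$ be an optimal solution with $k-J$ centers. For each center of $S'$, protect a nearest center of $S$. Since $|S|>k$, at least $J+1$ centers of $S$ are unprotected.

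Every point $x$ has a protected center within distance $2\sqrt{\varphi(x,S')}+\sqrt{\varphi(x,S)}$. Moving $x$ there costs at most $8\varphi(x,S')+\varphi(x,S)$ extra. Averaging over the unprotected centers, one of them can be deleted at cost at most
$$\frac{8\,\mathsf{OPT}_{k-J}+\varphi(X,S)}{J+1}\le8\lambda^*\le\lambda.\qquad■$$
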